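\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{\bf An Exact Functional Oracle Property with Minimax Boundary Recovery for Locally Sparse Functional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semi-parametric functional quantile model, the support of a functional coefficient shows when a covariate matters. Liu, Hu, You and Cao (2025) stated a functional oracle property for this model. It gives no rate for the boundary of the null region, and it rests on an eigenvalue condition that no square-integrable covariate satisfies. We prove a stronger property for covariates with any polynomial degree of ill-posedness $s>1/2$, Brownian motion included. The coefficients have smoothness $r$ on their supports and may jump, or vanish to any unknown order $k<r$, at the boundary. With probability tending to one, uniformly over the model, our estimator equals an oracle estimator and is zero on the whole null region. Each boundary point is estimated at the minimax rate $n^{-(r+1-k)/(2r+2s+1)}$. With suitable bandwidths, the estimator attains the minimax sup-norm rate, has the oracle normal limit, and yields simultaneous confidence bands and confidence intervals for the boundary points. The restriction $k<r$ is sharp: for $k\ge r$ there is a design for which no estimator has the oracle limit law uniformly.
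\end{abstract}

\noindent{\it Keywords:} Functional data analysis, Functional oracle property, Ill-posed problem, Minimax rate, Null region

\section{Introduction}

The yield of a crop responds to temperature in some weeks of the year and not in others, and the sensitive weeks may differ between poor and good harvests. A useful analysis must therefore report both the size of the effect and the dates at which it starts and stops. Liu et al.\ (2025) studied this question for soybeans in Kansas through the model
\begin{equation}\label{model}
Q_\tau(Y\mid Z,X)=Z^T\alpha+\sum_{l=1}^m\int_0^1X_l(t)\beta_l(t)\,dt .
\end{equation}
Here $Q_\tau$ is the conditional quantile at a fixed level $\tau\in(0,1)$, $Z\in\R^d$ contains the scalar covariates, and $X=(X_1,\dots,X_m)$ contains the curves. Each $\beta_l$ vanishes outside an unknown union of intervals $S_l$, which may be empty. The complement of $S_l$ is the null region.

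Model \eqref{model} contains linear quantile regression (Koenker and Bassett, 1978) and functional linear quantile regression (Kato, 2012; Sang et al., 2022). As in functional mean regression (Hall and Horowitz, 2007), recovering $\beta_l$ is an ill-posed problem.

Liu et al.\ (2025) combined a convolution-smoothed loss with a functional version of the SCAD penalty of Fan and Li (2001). Their Theorem 2 states that some local minimizer is zero at each fixed null point with probability tending to one, and is asymptotically normal on the support with the variance of an oracle fit. Three questions remain. The theorem assumes that the Gram matrix of the $K$ or so spline scores has all its eigenvalues of order $1/K$. This would remove the ill-posedness, and Remark \ref{compare} shows that it cannot hold. Next, the theorem does not say how accurately the boundary of $S_l$ is found. Finally, it does not identify the local minimizer to which it applies.

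In mean regression, null regions have been estimated by James et al.\ (2009), Zhou et al.\ (2013) and Lin et al.\ (2017). Hall and Hooker (2016) and Guan et al.\ (2020) estimated a truncation point, and Kneip et al.\ (2016) located isolated points of impact. More recently, Zhu et al.\ (2026) studied Bayesian region selection, and Hu and Cao (2026) bounded the estimation error of a locally sparse fit over a range of quantiles. We know of no minimax rate or limit law for the boundary of the null region, in either mean or quantile functional regression.

This article has three main results. First, we estimate every boundary point at the minimax rate, without knowing the number of intervals or the order at which the coefficient vanishes, and we give confidence intervals for these points. Second, we prove an exact and uniform oracle property under ill-posed designs. The key fact is that the boundary can be located so accurately that the uncertain part of the support may be discarded. Its effect on the conditional quantile is absorbed, up to $o(n^{-1/2})$, by the neighbouring part (Lemma \ref{approx}). Third, we prove lower bounds showing that the rates, the width of the discarded layer and the restriction on the vanishing order cannot be improved.

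Several ingredients come from earlier work. Locating a singularity by the zero of a probe functional is due, in the white noise convolution model, to Goldenshluger et al.\ (2006), and our exponent for jumps agrees with theirs. They assume a known operator and, in their smoother classes, a derivative that is continuous across the jump. Neither is available here. For direct observations, related methods for kinks and their limit laws are in M\"uller (1992), Cheng and Raimondo (2008) and Bengs and Holzmann (2019). Equality with an oracle estimator is the strong oracle property studied by Fan et al.\ (2014). We also use one-step estimation (Bickel, 1975), separate folds for separate nuisance quantities (Newey and Robins, 2018), rounding to a randomly shifted grid (as in Impagliazzo et al., 2022), and Gaussian simulation for bands (Belloni et al., 2019).

Section \ref{method} describes the estimator, and Section \ref{theory} states its properties. Section \ref{examples} gives examples, and Section \ref{discussion} discusses limitations. The conditions and all proofs are in the supplementary material that follows.

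\section{Locate, Round and Refit Method}\label{method}

We observe $n$ independent copies of $(Y,W)$, where $W=(Z,X)$. Let $r\ge1/2$ be the smoothness of the coefficients on their supports, $s>1/2$ the degree of ill-posedness, and $\nu=\lceil r\rceil-1$. Fix an integer $p\ge\max(\nu,s)$ and a number $\kappa$ with $1/(2s+1)<\kappa<1/2$. Set
\[
K=\lceil n^\kappa\rceil,\qquad h_*=n^{-1/(2r+2s+1)} .
\]
Choose a bandwidth $h\in[h_*/\log n,\ h_*\log n]$ with $1/h$ an integer, and any sequence $M_n\to\infty$ with $M_n\le\log n$. Put
\[
\delta_k=h^{r+1-k}+n^{-1/2}h^{1/2-s-k}.
\]

\subsection{Convolution-type Newton Step}

For $\theta=(a,g_1,\dots,g_m)\in\Theta=\R^d\times L^2[0,1]^m$, write $\mu_\theta(W)=Z^Ta+\sum_l\int X_lg_l$. The true value is $\theta_0=(\alpha,\beta_1,\dots,\beta_m)$.

Let $A=(A_1,\dots,A_m)$, where each $A_l$ is a finite union of disjoint closed intervals. Divide each interval into $K$ equal cells. Let $V(A)$ consist of all $\theta$ such that each $g_l$ is zero outside $A_l$ and is a polynomial of degree at most $p$ on every cell. We write $A=\mathrm{full}$ when every $A_l$ is $[0,1]$. After choosing a basis of $V(A)$, we have $\mu_\theta(W)=x^T\theta$ for an observed vector $x$.

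Split the sample into three folds $I_1,I_2,I_3$ whose sizes differ by at most one. Let $\PP_j$ denote the average over $I_j$, with $j$ read modulo three, and $\PP_n$ the average over the whole sample. Put $\psi(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi(u)$. Let $\check\theta_j$ minimize $\PP_{j+1}\rho_\tau(Y-x^T\theta)$, with ties broken by a fixed rule. Define
\begin{align}
\wh J_j&=\PP_{j+2}\,\mathcal K_\eta(Y-x^T\check\theta_j)\,xx^T,\notag\\
\wh\theta(A)&=\sum_{j=1}^3\frac{|I_j|}{n}\Big\{\check\theta_j+\wh J_j^{-1}\,\PP_j\,x\,\psi(Y-x^T\check\theta_j)\Big\},\label{onestep}
\end{align}
where $\mathcal K_\eta$ is the $N(0,\eta^2)$ density and $\eta=n^{-1/4}$. The matrix $\wh J_j$ is the Hessian of the convolution-smoothed loss (Fernandes et al., 2021; He et al., 2023).

Let $\wh J$ be the mean of the three matrices $\wh J_j$. We identify a linear functional $\ell$ on $V(A)$ with its coefficient vector, and set
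\[
\wh\Omega=\tau(1-\tau)\wh J^{-1}(\PP_nxx^T)\wh J^{-1},\qquad
\wh\sigma_A(\ell)^2=\ell^T\wh\Omega\,\ell/n .
\]

\subsection{Estimation Procedure}

Choose $\phi_1,\dots,\phi_{\nu+1}\in C_c^\infty(-5,-4)$ and $\phi_0\in C_c^\infty(-5,5)$ such that, for all polynomials $P$ of degree at most $\nu$,
\begin{equation}\label{kernels}
\int\phi_kP=P^{(k-1)}(0)\quad(k\ge1),\qquad
\int_{-\infty}^0\phi_0P=0,\qquad \phi_0=-1\ \text{on }[-3,3].
\end{equation}
Choose also a smooth function $H(z,u)$ that vanishes for $|u|\ge1/2$ and satisfies $\int H(z,u)P(u)\,du=P(z)$ for the same polynomials. These kernels exist because finitely many moments of a smooth function supported in a given interval can be prescribed freely.

\medskip\noindent{\bf Step 1 (locate).} For each $l$, define the probes
\[
T_k(v;\theta)=h^{-k}\int\phi_k\Big(\frac{t-v}{h}\Big)g_l(t)\,dt,\qquad
\wh T_k(v)=T_k\{v;\wh\theta(\mathrm{full})\}.
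\]
Call the block $[jh,(j+1)h]\subset[0,1]$ active if $\max_{0\le i\le\nu}|\wh T_{i+1}\{(j+5)h\}|\ge1/\log n$. Each maximal run of active blocks estimates one interval of $S_l$. An end of a run at $0$ or $1$ is kept. At a right end $\tilde b<1$, set
\[
\wh k=\min\{0\le i\le\nu:\ |\wh T_{i+1}(\tilde b)|\ge1/\log n\},
\]
and let $\wh b$ be the smallest zero of $\wh T_{\wh k}$ in $[\tilde b-2h,\tilde b+2h]$. Left ends are treated in the same way after the reflection $t\mapsto1-t$.

\medskip\noindent{\bf Step 2 (round).} Draw $U$ uniformly on $[0,1]$, independently of the data. Move each $\wh b$ towards the inside of its interval until it meets the grid $M_n\delta_{\wh k}(\mathbb Z+U)$. Call the resulting sets $\wh S=(\wh S_1,\dots,\wh S_m)$.

\medskip\noindent{\bf Step 3 (refit).} Compute $\wh\theta=\wh\theta(\wh S)$, and let $\wh\alpha$ be its Euclidean part. For $t$ in an interval $[b_-,b_+]$ of $\wh S_l$, let $v_t$ be the point of $[b_-+h,b_+-h]$ nearest to $t$, and put
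\[
\ell_{l,t}(\theta)=\frac1h\int H\Big(\frac{t-v_t}{h},\frac{u-v_t}{h}\Big)g_l(u)\,du,\qquad
\wh\beta_l(t)=\ell_{l,t}(\wh\theta).
\]
Set $\wh\beta_l=0$ outside $\wh S_l$.

\medskip
If any step is undefined, the procedure returns zero. The computation consists of linear programs, matrix inversions and scalar root finding, so no local minimizer has to be selected.

\section{Large Sample Properties}\label{theory}

Let $\mathcal P$ be the class of distributions that satisfy Conditions \ref{design}--\ref{slope} of Section \ref{conditions} with a fixed constant $L$. In brief, the covariates are sub-Gaussian and ill-posed of degree $s$. The error $e=Y-\mu_{\theta_0}(W)$ has a conditional density $f(\cdot\mid W)$ that is positive and Lipschitz at zero. Each $\beta_l$ has smoothness $r$ on $S_l$, and its zeros in $S_l$ have order less than $r$.

An endpoint $b\in(0,1)$ of $S_l$ is called free. Its order $k(b)$ is the order of the first nonzero one-sided derivative of $\beta_l$ at $b$, so that $k=0$ is a jump and $k=1$ is a kink. Unless stated otherwise, limits and $O_p$ bounds are uniform over $\mathcal P$.

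Write $\|\theta\|^2=E\mu_\theta(W)^2$ and $\|\ell\|_*=\sup_{\theta\ne0}|\ell(\theta)|/\|\theta\|$. On $V(A)$, define
\[
J=E\{f(0\mid W)xx^T\},\qquad \Omega=\tau(1-\tau)J^{-1}E(xx^T)J^{-1},\qquad \sigma_A(\ell)^2=\ell^T\Omega\,\ell/n .
\]

The oracle is given the true endpoints and their orders, and carries out Steps 2 and 3. We denote its sets by $S_l^\circ\subset S_l$ and its estimators by $\wh\theta^\circ$, $\wh\alpha^\circ$ and $\wh\beta^\circ$. Its standard deviation at $t\in S_l^\circ$ is $\sigma_l(t)=\sigma_{S^\circ}(\ell_{l,t})$, where $\ell_{l,t}$ is formed from $S_l^\circ$. The oracle of Liu et al.\ (2025) also rounds inwards, since it keeps only the B-splines supported inside the nonnull region, and its variance has the same sandwich form.

\subsection{Exact Functional Oracle Property and Asymptotic Normality}

\begin{theorem}[\bf Boundary Recovery]\label{t1}
With probability tending to one, Step 1 finds the number of intervals of every $S_l$, the endpoints that lie at $0$ or $1$, and the order of every free endpoint. At a free endpoint $b$ of order $k$, $\wh b-b=O_p(\delta_k)$. In particular, if $h\asymp h_*$, then
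\[
\wh b-b=O_p\big(n^{-(r+1-k)/(2r+2s+1)}\big).
\]
\end{theorem}

A support estimate made of whole knot intervals has a worst-case error of at least half the knot spacing. At the spacing $h_*$, which balances bias and variance, this is polynomially larger than the error $h_*^{r+1-k}$ above.

\begin{theorem}[\bf Exact Functional Oracle Property]\label{t2}
The following statements hold uniformly over $\mathcal P$.
\begin{itemize}
\item[(i)] {\bf Exactness and local sparsity.}
\[
\Pr\big(\wh S=S^\circ,\ \wh\alpha=\wh\alpha^\circ,\ \wh\beta=\wh\beta^\circ\big)\to1 .
\]
On this event, $\wh\beta_l(t)=0$ for all $l$ and all $t\notin S_l$. Moreover, $S_l\setminus\wh S_l$ consists of one interval of length at most $M_n\delta_{k(b)}$ at each free endpoint $b$.

\item[(ii)] {\bf Rate.}
\[
\max_l\sup_{t\in\wh S_l}|\wh\beta_l(t)-\beta_l(t)|=O_p\big\{h^r+h^{-s-1/2}(\log n/n)^{1/2}\big\}.
\]
For $h\asymp(\log n/n)^{1/(2r+2s+1)}$, the rate is $(\log n/n)^{r/(2r+2s+1)}$.

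\item[(iii)] {\bf Asymptotic normality.} We have $\sigma_l(t)\asymp n^{-1/2}h^{-s-1/2}$ on $S_l^\circ$. If $h=o(h_*)$, then
\[
\{\wh\beta_l(t)-\beta_l(t)\}/\sigma_l(t)\overset{d}{\to}N(0,1),
\]
uniformly over the points $t\in S_l$ at distance at least $M_n\delta_{k(b)}$ from each free endpoint $b$.

\item[(iv)] {\bf Gaussian approximation.} Suppose that $nh^{2r+2s+1}\log n\to0$ and that some $S_l$ is nonempty. Given $U$, let $\mathbb G_l(t)=\ell_{l,t}^T\Omega^{1/2}\Xi/\{\sqrt n\,\sigma_l(t)\}$, where $\Omega$ belongs to $V(S^\circ)$ and $\Xi$ is a standard normal vector. Then the Kolmogorov distance between the laws of
\[
\max_l\sup_{t\in S_l^\circ}|\wh\beta_l(t)-\beta_l(t)|/\sigma_l(t)
\qquad\text{and}\qquad
\max_l\sup_{t\in S_l^\circ}|\mathbb G_l(t)|
\]
tends to zero.
\end{itemize}
\end{theorem}

The next result compares the estimator with the infinite-dimensional model in which the supports are known exactly. Let $\Theta(S)$ consist of all $\theta$ with $g_l=0$ outside $S_l$ for every $l$. If $\|\ell\|_*<\infty$, the Riesz theorem gives a unique $w_\ell$ in the mean-square closure of $\{\mu_\theta:\theta\in\Theta(S)\}$ such that
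\begin{equation}\label{riesz}
E\{f(0\mid W)\,w_\ell\,\mu_\theta\}=\ell(\theta)\qquad\text{for all }\theta\in\Theta(S).
\end{equation}

\begin{theorem}[\bf Asymptotic Normality of Parameters and Endpoints]\label{t3}
\leavevmode
\begin{itemize}
\item[(i)] For each fixed distribution in $\mathcal P$ and each fixed $\ell$ with $\|\ell\|_*<\infty$,
\[
\sqrt n\,\ell(\wh\theta-\theta_0)\overset{d}{\to}N\{0,\tau(1-\tau)Ew_\ell^2\}.
\]
This covers all linear combinations of $\alpha$ and of contrasts $\int\phi\beta_l$ with $\phi\in C_c^\infty(0,1)$.
\item[(ii)] If $h=o(h_*)$, then $(\wh b-b)/\wh{\mathrm{se}}\overset{d}{\to}N(0,1)$ at every free endpoint, where
\[
\wh{\mathrm{se}}=\wh\sigma_{\mathrm{full}}\{T_{\wh k}(\wh b;\cdot)\}\big/\big|\wh T_{\wh k}'(\wh b)\big| .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{t3}(i) shows that rounding has no asymptotic cost for fixed functionals. There is also a comparison at each $n$. If $f(0\mid W)$ equals a constant $f_0$, then
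\begin{equation}\label{dual}
n\sigma_A(\ell)^2=\frac{\tau(1-\tau)}{f_0^2}\sup_{0\ne\theta\in V(A)}\frac{\ell(\theta)^2}{\|\theta\|^2}.
\end{equation}
Since $V(S^\circ)\subset\Theta(S)$, it follows that $n\sigma_l(t)^2\le\tau(1-\tau)Ew_{\ell_{l,t}}^2$. The variance in Theorem \ref{t2}(iii) is then no larger than that of the model with exactly known supports.
\end{remark}

\subsection{Simultaneous Confidence Bands}

Put $\wh\sigma_l(t)=\wh\sigma_{\wh S}(\ell_{l,t})$ and fix a level $\vartheta\in(0,1)$. Let $\wh q$ be the $\vartheta$-quantile, given the data and $U$, of
\[
\max_l\sup_{t\in\wh S_l}\big|\ell_{l,t}^T\wh\Omega^{1/2}\Xi\big|\big/\{\sqrt n\,\wh\sigma_l(t)\}.
\]

\begin{theorem}\label{t4}
Under the assumptions of Theorem \ref{t2}(iv),
\[
\Pr\big\{|\wh\beta_l(t)-\beta_l(t)|\le\wh q\,\wh\sigma_l(t)\ \text{for all $l$ and all }t\in\wh S_l\big\}\to\vartheta .
\]
\end{theorem}

The band holds on the whole selected set and for all covariates jointly. The band of Liu et al.\ (2025) is stated on a grid within the unknown support.

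\subsection{Lower Bounds}

In the next theorem the error is independent of $W$ and is normal with variance one and $\tau$-quantile zero. Estimators may be randomized.

\begin{theorem}[\bf Optimality]\label{t5}
Let $L$ exceed a constant depending on $(r,s,\tau)$. In (i) and (ii), fix any design that satisfies Condition \ref{design}.
\begin{itemize}
\item[(i)] Let $0\le k\le\nu$, and take suprema over the coefficients in Condition \ref{slope} with $S_1=[0,b]$ and $k(b)=k$. For some $c>0$,
\[
\liminf_n\ \inf_{\bar b}\ \sup\ \Pr\big(|\bar b-b|\ge c\,h_*^{r+1-k}\big)\ge1/4 .
\]
If an estimator satisfies $\sup\Pr(\bar b>b)\to0$, then $\sup\Pr(b-\bar b\ge Mh_*^{r+1-k})\to1$ for every fixed $M$.

\item[(ii)] Take the supremum over the coefficients in Condition \ref{slope} with $S_1=[0,1]$ and all other supports empty. For some $c>0$,
\[
\liminf_n\ \inf_{\bar\beta}\ \sup\ \Pr\big\{\|\bar\beta_1-\beta_1\|_\infty\ge c(\log n/n)^{r/(2r+2s+1)}\big\}\ge1/4 .
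\]

\item[(iii)] Let $k\ge r$ be real and $h=o(h_*)$. For some $L$, there are a Gaussian design with $m=2$ satisfying Condition \ref{design}, and two sequences of coefficients, indexed by $j=0,1$ and satisfying Condition \ref{slope}(i)--(ii), with the following properties. In both, $\beta_1\equiv1$, $S_2=[0,b_j]$, and $\beta_2(t)\asymp(b_j-t)^k$ on $S_2$. No estimator satisfies
\[
\{\bar\beta_1(1/2)-\beta_1(1/2)\}/\sigma_A(\ell_{1,1/2})\overset{d}{\to}N(0,1)
\]
along both sequences. Here $A$ is the true support, or the true support with $b_j$ moved inwards by any amount up to $h$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) show that the rates in Theorems \ref{t1} and \ref{t2}(ii) are minimax, the latter even when the supports are known. Part (i) also shows that any method which avoids the whole null region needs a diverging factor such as $M_n$. Part (iii) is a failure of uniformity, in the spirit of Leeb and P\"otscher (2005). It shows that Theorem \ref{t2}(iii) cannot be extended to endpoints of order $k\ge r$.

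\section{Examples}\label{examples}

Let $Z$ consist of an intercept and a nondegenerate Gaussian vector independent of $X$. For Gaussian $X$, Condition \ref{design}(i) then holds.

Suppose first that the $X_l$ are independent Wiener processes. With $G_l(t)=\int_t^1g_l$,
\[
\|\theta\|^2=a^TE(ZZ^T)a+\sum_l\|G_l\|_2^2 .
\]
The identity $\int\phi g_l=\int\phi'G_l$ gives Condition \ref{design}(iii) with $s=1$. Also $\|G_l\|_2^2=\int g_lF_l$, where $F_l(t)=\int_0^tG_l$ has an extension to $\R$ with $H^1$ norm at most $C\|G_l\|_2$. This gives Condition \ref{design}(ii).

After rescaling time, the simulation model of Liu et al.\ (2025), with normal or Cauchy errors, is therefore covered. Its truncated sine coefficient has endpoints of order one and satisfies Condition \ref{slope} for every $r>1$. For $r=4$ the bandwidth is $h_*=n^{-1/11}$, while the endpoints are found at the rate $n^{-4/11}$. As $r$ increases, the endpoint exponent approaches $1/2$.

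Suppose next that $X$ is centred, stationary and Gaussian, and that the eigenvalues of its spectral density matrix lie between two positive multiples of $(1+\xi^2)^{-s}$. Condition \ref{design} then follows from Plancherel's identity. This covers Ornstein--Uhlenbeck and Mat\'ern covariates and allows the curves to be correlated. The oracle gain can then be large. For $X_2=X_1+\gamma X_1'$, with $X_1'$ an independent copy of $X_1$, the proof of Theorem \ref{t5}(iii) shows that removing $X_2$ near $t$ multiplies the standard deviation for $\beta_1(t)$ by $O(\gamma)$.

\section{Conclusions and Discussion}\label{discussion}

When a coefficient vanishes to an order below its smoothness, the boundary of its support can be located far more accurately than the scale at which the coefficient is smoothed. That accuracy gives an exact and uniform oracle property despite ill-posedness.

The results concern the estimator of Section \ref{method}, and we make no claim about the penalized estimator of Liu et al.\ (2025). As in their theory, $\tau$ is fixed, the curves are fully observed, and the tuning sequences are deterministic. Ours depend on $r$ and $s$. Data-driven tuning and finite-sample performance remain to be studied.

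\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Conditions}\label{conditions}

Functions on $[0,1]$ are extended by zero. For real $q$, let $\|g\|_{H^q}^2=(2\pi)^{-1}\int(1+\xi^2)^q|\mathcal Fg(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The integers $d$ and $m$ and the constant $L\ge1$ are fixed.

\begin{condition}\label{design}
For all $\theta=(a,g_1,\dots,g_m)\in\Theta$:
\begin{itemize}
\item[(i)] $\|\mu_\theta(W)\|_{\psi_2}\le L\|\theta\|$;
\item[(ii)] $\|\theta\|\le L\big(|a|+\sum_l\|g_l\|_{H^{-s}}\big)$;
\item[(iii)] $|a|\le L\|\theta\|$, and $|\int\phi g_l|\le L\|\phi\|_{H^s}\|\theta\|$ for all $l$ and all $\phi\in C_c^\infty(0,1)$.
\end{itemize}
\end{condition}

\begin{condition}\label{density}
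Almost surely, $\Pr(e\le0\mid W)=\tau$ and $f(0\mid W)\ge1/L$. For all $u$, $f(u\mid W)\le L$ and $|f(u\mid W)-f(0\mid W)|\le L|u|$.
\end{condition}

\begin{condition}\label{slope}
For every $l$:
\begin{itemize}
\item[(i)] $\beta_l$ vanishes outside $S_l$, a possibly empty union of disjoint nondegenerate closed intervals. Distinct points among $0$, $1$ and the endpoints of $S_l$ are at least $1/L$ apart.
\item[(ii)] On each interval of $S_l$, $|\beta_l^{(i)}|\le L$ for $0\le i\le\nu$, and $|\beta_l^{(\nu)}(t)-\beta_l^{(\nu)}(t')|\le L|t-t'|^{r-\nu}$.
\item[(iii)] $\max_{0\le i\le\nu}|\beta_l^{(i)}(t)|\ge1/L$ on $S_l$. At each free endpoint $b$, the first nonzero one-sided derivative has absolute value at least $1/L$.
\end{itemize}
\end{condition}

\begin{remark}\label{compare}
Condition \ref{design} assumes no eigenvalue gaps and no knowledge of the covariance. It replaces Condition 1 of Liu et al.\ (2025), which asks that the Gram matrix of the scores $\int X_lB_j$ have eigenvalues of exact order $1/K$. For B-splines on $K$ equal knot intervals, $B_j\ge0$, $\sum_jB_j=1$ and $\int B_j\le C/K$. Hence
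\[
\sum_j\Big(\int X_lB_j\Big)^2\le\sum_j\int B_j\int X_l^2B_j\le CK^{-1}\|X_l\|_2^2 .
\]
The Gram matrix thus has trace $O(1/K)$ and smallest eigenvalue $O(K^{-2})$, so that condition cannot hold.

For a fixed coefficient, Condition \ref{slope}(iii) says only that its zeros in $S_l$ have order less than $r$. The conditions of Liu et al.\ (2025) implicitly ask for more. Read their Condition 9 with $\beta_l$ in place of its spline approximation, and let $\lambda$ be their SCAD parameter. Next to a zero of order $k\ge1$, the derivative of the penalty equals $\lambda$ on a set of length at least $c\lambda^{1/k}$. Their condition then requires $\lambda^{2+1/k}=o(n^{-1}K^{-2})$ and $K/n=o(\lambda^2)$, whence $K^{6k+1}=o(n)$. Their Condition 6 requires $n=o(K^{2r+1})$. Together these force $k<r/3$.
\end{remark}

\section{Some Lemmas}

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on $U$, or on the distribution in $\mathcal P$, and $n$ is taken large. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-q})$ for every fixed $q$, with the same uniformity. A function has \emph{vanishing moments} if it is orthogonal to all polynomials of degree at most $p$. We write $\Pi$ for the $L^2$ projection onto the piecewise polynomials on the cells of $A_l$. We shall often use
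\begin{equation}\label{scales}
n^{-1/2}=h_*^{r+s+1/2},\qquad \delta_k\le h_*^{r+1-k}(\log n)^C,\qquad K^{-1}\le h_*^{1+c}.
\end{equation}

\begin{lemma}\label{negative}
Let $g$ be square integrable.
\begin{itemize}
\item[(i)] If $g$ has vanishing moments and is supported in an interval of length $\omega$, then $\|g\|_{H^{-s}}\le C\omega^{s-1/2}\|g\|_1$.
\item[(ii)] If $g$ vanishes outside $A_l$, then $\|g-\Pi g\|_{H^{-s}}\le CK^{-s}\|g-\Pi g\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Expanding the exponential about a point of the interval gives $|\mathcal Fg(\xi)|\le\|g\|_1\min(1,|\omega\xi|^{p+1})$. Since $1/2<s\le p$,
\[
\int|\xi|^{-2s}\min(1,|\omega\xi|^{2p+2})\,d\xi=C\omega^{2s-1}.
\]

(ii) Put $u=g-\Pi g$. On each cell, $u$ is orthogonal to polynomials of degree at most $p$. Subtracting a Taylor polynomial of $\varphi\in H^{p+1}$ on each cell gives $|\int u\varphi|\le CK^{-p-1}\|u\|_2\|\varphi^{(p+1)}\|_2$. Thus $\|u\|_{H^{-p-1}}\le CK^{-p-1}\|u\|_2$. H\"older's inequality in the frequency variable gives $\|u\|_{H^{-s}}\le\|u\|_2^{1-s/(p+1)}\|u\|_{H^{-p-1}}^{s/(p+1)}$, and the claim follows.
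\end{proof}

\begin{lemma}\label{approx}
There is $\epsilon\in(0,1/10]$ with the following property. For $A=\mathrm{full}$, and for $A=S^\circ$ with any value of $U$, we have $\dim V(A)\le n^{1/2-\epsilon}$, and some $\theta_V\in V(A)$ satisfies $\|\theta_V-\theta_0\|\le n^{-1/2-\epsilon}$.
\end{lemma}

\begin{proof}
The dimension is at most $CK$, and $\kappa<1/2$. By Condition \ref{design}(ii), it remains to approximate each $\beta_l$ in $H^{-s}$.

Let $A=\mathrm{full}$. Boundedly many cells contain an endpoint, so $\|\beta_l-\Pi\beta_l\|_2\le C(K^{-r}+K^{-1/2})\le CK^{-1/2}$. Lemma \ref{negative}(ii) gives the error $CK^{-s-1/2}$, and $\kappa(s+1/2)>1/2$.

Let $A=S^\circ$. By the same lemma, projection approximates $\beta_l1_{S_l^\circ}$ with error $CK^{-s-r}\le CK^{-s-1/2}$. What is left is one layer at each free endpoint $b$. Let $k=k(b)$ and $w=M_n\delta_k$, and let $g$ be the restriction of $\beta_l$ to that layer. The layer has length at most $w$, and $|\beta_l(t)|\le C|t-b|^k$ on it. Since
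\[
(r+1-k)(k+1)=r+1+k(r-k)\ge r+1,
\]
we obtain from \eqref{scales}
\[
\|g\|_1\le Cw^{k+1}\le h_*^{r+1}(\log n)^C .
\]

Put $\omega=w+1/K$. Because $k<r$, \eqref{scales} gives $\omega\le h_*^{1+c}$. Let $I$ be a union of consecutive cells of $S_l^\circ$ that adjoins the layer and has length between $\omega$ and $2\omega$. There is a unique polynomial $Q$ of degree at most $p$ such that $g-Q1_I$ has vanishing moments. Rescaling $I$ to $[0,1]$ places the layer inside $[-1,2]$, which shows that $\|Q1_I\|_1\le C\|g\|_1$. The function $Q1_I$ is a piecewise polynomial on the cells of $S_l^\circ$. By Lemma \ref{negative}(i),
\[
\|g-Q1_I\|_{H^{-s}}\le h_*^{(1+c)(s-1/2)+r+1}(\log n)^C=n^{-1/2}h_*^{c(s-1/2)}(\log n)^C .
\]
As $s>1/2$, adding these corrections to the projection proves the lemma.
\end{proof}

\begin{lemma}\label{linear}
Let $A$ be as in Lemma \ref{approx}, and condition on $U$. For each nonrandom $\ell$ with $\|\ell\|_*<\infty$, with overwhelming probability,
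\begin{equation}\label{expansion}
\big|\ell\{\wh\theta(A)-\theta_0\}-\PP_n\,\ell^TJ^{-1}x\,\psi(e)\big|\le C\|\ell\|_*\,n^{-1/2-\epsilon/2}.
\end{equation}
Also with overwhelming probability, $\|\wh\theta(A)-\theta_0\|\le1$ and, in a basis orthonormal for $\|\cdot\|$, $\|\wh\Omega-\Omega\|_{\rm op}\le Cn^{-1/8}$. In that basis, the eigenvalues of $J$ and $\Omega$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
The estimator does not depend on the basis, so take an orthonormal one. Then $Exx^T$ is the identity, $\|v^Tx\|_{\psi_2}\le L|v|$, and Condition \ref{density} gives the eigenvalue bounds. Put $\bar K=n^{1/2-\epsilon}$ and $R=\mu_{\theta_0-\theta_V}(W)$. Fix $j$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose that $E|\zeta|^q\le q!\,\sigma^2b^{q-2}/2$ for all integers $q\ge2$. Then, with probability at least $1-2\exp(-y)$, the mean of $n$ independent copies of $\zeta$ is within $\sigma(2y/n)^{1/2}+by/n$ of $E\zeta$.

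\smallskip\noindent{\bf (1) The pilot.} Let $D_u=\rho_\tau(e+R-x^Tu)-\rho_\tau(e+R)$. Since $\rho_\tau$ is Lipschitz, the process $(\PP_{j+1}-E)D_u$ has increments of sub-Gaussian norm at most $C|u-u'|/\sqrt n$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), applied to a ball of dimension at most $\bar K$, gives
\[
\sup_{|u|\le\varrho}|(\PP_{j+1}-E)D_u|\le C\varrho(\bar K/n)^{1/2}
\]
with probability at least $1-2\exp(-\bar K)$. By Condition \ref{density},
\[
E\{\rho_\tau(e-z)-\rho_\tau(e)\mid W\}=\int_0^z\{\Pr(e\le y\mid W)-\tau\}\,dy=\tfrac12f(0\mid W)z^2+O(|z|^3).
\]
Take $\varrho=C_1(\bar K/n)^{1/2}=C_1n^{-1/4-\epsilon/2}$. Since $\|R\|_{\psi_2}=o(\varrho)$, we get $ED_u\ge\varrho^2/(4L)$ for $|u|=\varrho$. For large $C_1$, the convex function $\PP_{j+1}D_u$ is therefore positive on this sphere, while it is zero at the origin. Hence $u=\check\theta_j-\theta_V$ satisfies $|u|\le\varrho$.

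From now on, condition on such a pilot and put $\Delta=x^Tu-R$. Then $Y-x^T\check\theta_j=e-\Delta$ and $\|\Delta\|_{\psi_2}\le C\varrho$.

\smallskip\noindent{\bf (2) The Hessian.} Let $B=\wh J_j-J$. Condition \ref{density} gives
\[
E\{\mathcal K_\eta(e-\Delta)\mid W\}=f(0\mid W)+O(|\Delta|+\eta),\qquad
E\{\mathcal K_\eta(e-\Delta)^q\mid W\}\le L\eta^{1-q}.
\]
For unit vectors $v$ and $v'$, we have $E|v^Tx\,x^Tv'|^q\le C^qq!$. Bernstein's inequality and $\varrho\le\eta$ show that
\[
|v^TBv'|\le C\big[\eta+\{y/(n\eta)\}^{1/2}+y/(n\eta)\big]
\]
with probability at least $1-2\exp(-y)$. First take $y=n^{1/4}$. Then take $y=C\bar K$ and a union bound over a $1/4$-net of the unit sphere with at most $9^{\bar K}$ points. With overwhelming probability,
\begin{equation}\label{hessian}
|v^TBv'|\le Cn^{-1/4}\ \text{ for a given pair }v,v',\qquad \|B\|_{\rm op}\le Cn^{-1/8}.
\end{equation}
In particular, $\|\wh J_j^{-1}\|_{\rm op}\le C$. The same argument without the kernel gives $\|\PP_nxx^T-Exx^T\|_{\rm op}\le C(\bar K/n)^{1/2}$. These bounds prove the claim about $\wh\Omega$.

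\smallskip\noindent{\bf (3) The Newton step.} Condition also on $I_{j+2}$. By Condition \ref{density}, $E\{x\psi(e-\Delta)\}=-Ju+u_1$, where
\[
|u_1|\le C(\|R\|_{\psi_2}+\varrho^2)\le Cn^{-1/2-\epsilon}.
\]
The $j$th term in braces in \eqref{onestep}, minus $\theta_V$, therefore equals
\begin{equation}\label{three}
\wh J_j^{-1}Bu+\wh J_j^{-1}u_1+\wh J_j^{-1}(\PP_j-E)\,x\psi(e-\Delta).
\end{equation}
Fix a unit vector $v$. We have
\[
v^T\wh J_j^{-1}Bu=v^TJ^{-1}Bu-v^TJ^{-1}B\wh J_j^{-1}Bu .
\]
The vectors $J^{-1}v$ and $u$ do not depend on $I_{j+2}$. By \eqref{hessian}, both terms on the right are at most $C\varrho n^{-1/4}\le Cn^{-1/2-\epsilon/2}$ in absolute value. The second term of \eqref{three} is smaller still.

For the last term of \eqref{three}, put
\[
\zeta=v^T\wh J_j^{-1}x\,\psi(e-\Delta)-v^TJ^{-1}x\,\psi(e).
\]
Then $\|\zeta\|_{\psi_2}\le C$. Since $E[\{\psi(e-\Delta)-\psi(e)\}^2\mid W]\le L|\Delta|$, we also have $E\zeta^2\le C(\|B\|_{\rm op}^2+\varrho)\le Cn^{-1/4}$. By the Cauchy--Schwarz inequality,
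\[
E|\zeta|^q\le(E\zeta^2)^{1/2}(E|\zeta|^{2q-2})^{1/2}\le n^{-1/8}C^qq! .
\]
Bernstein's inequality with $y=(\log n)^2$ gives $|(\PP_j-E)\zeta|\le Cn^{-1/2-1/16}\log n\le n^{-1/2-\epsilon/2}$.

Since $E\{x\psi(e)\}=0$, averaging over $j$ yields
\[
\big|v^T\{\wh\theta(A)-\theta_V\}-\PP_n\,v^TJ^{-1}x\,\psi(e)\big|\le Cn^{-1/2-\epsilon/2}.
\]
The coefficient vector of $\ell$ has length at most $\|\ell\|_*$, and $|\ell(\theta_V-\theta_0)|\le\|\ell\|_*n^{-1/2-\epsilon}$. This proves \eqref{expansion}. Finally, apply the last display to the coordinate vectors. Each linear term is at most $Cn^{-1/2}\log n$ with overwhelming probability, so $\|\wh\theta(A)-\theta_0\|\le C(\bar K/n)^{1/2}\log n\le1$.
\end{proof}

\begin{lemma}\label{kernel}
Let $\varphi_z(u)$ be smooth in $(z,u)\in[-1,1]\times\R$ and vanish for $u$ outside a fixed compact set. Suppose that no $\varphi_z$ is identically zero. Consider the functionals
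\[
\ell_{z,v}(\theta)=h^{-1}\int\varphi_z\{(t-v)/h\}\,g_l(t)\,dt
\]
whose kernels have compact support in $(0,1)$, and put $\Lambda=h^{-s-1/2}$.
\begin{itemize}
\item[(i)] $\|\ell_{z,v}\|_*\le C\Lambda$ and $\|\ell_{z,v}-\ell_{z',v'}\|_*\le C\Lambda(|z-z'|+|v-v'|/h)$.
\item[(ii)] If the kernel is supported in $A_l$, then $\sigma_A(\ell_{z,v})\asymp\Lambda n^{-1/2}$.
\item[(iii)] For $A$ as in Lemma \ref{approx}, with probability tending to one,
\[
\sup_{z,v}|\ell_{z,v}\{\wh\theta(A)-\theta_0\}|\le C\Lambda(\log n/n)^{1/2}.
\]
Moreover, $\ell_{z,v}\{\wh\theta(A)-\theta_0\}/\sigma_A(\ell_{z,v})\overset d\to N(0,1)$ given $U$, uniformly over the functionals in (ii).
\end{itemize}
\end{lemma}

\begin{proof}
(i) Scaling gives $\|h^{-1}\varphi\{(\cdot-v)/h\}\|_{H^s}\le\Lambda\|\varphi\|_{H^s}$. Apply this to $\varphi_z$ and to its two first partial derivatives, and use Condition \ref{design}(iii).

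(ii) By Condition \ref{density}, $\sqrt n\,\sigma_A(\ell)\asymp\sup_{0\ne\theta\in V(A)}|\ell(\theta)|/\|\theta\|$. The upper bound follows from (i). For the lower bound, let $g_0(t)=\varphi_z^{(2p+2)}\{(t-v)/h\}$, which has vanishing moments. Lemma \ref{negative} and $Kh\to\infty$ give
\begin{equation}\label{test}
\|g_0\|_{H^{-s}}\le C/\Lambda,\qquad \|g_0-\Pi g_0\|_{H^{-s}}\le CK^{-s}h^{1/2}=o(1/\Lambda).
\end{equation}
Let $\theta$ have $l$th function $\Pi g_0$ and all other components zero. Then $\|\theta\|\le C/\Lambda$. Integration by parts and \eqref{test} give $|\ell_{z,v}(\theta)|=\|\varphi_z^{(p+1)}\|_2^2+o(1)$. By compactness in $z$, this is bounded away from zero.

(iii) The linear term in \eqref{expansion} has sub-Gaussian norm at most $C\Lambda/\sqrt n$. Lemma \ref{linear} and a union bound prove the first claim on an $n^{-2}$-net of the index set. Part (i) and $\|\wh\theta(A)-\theta_0\|\le1$ extend it to all indices. For the second claim, (ii) shows that the remainder in \eqref{expansion} is $o\{\sigma_A(\ell_{z,v})\}$ and that the standardized summands have bounded third moments. The Berry--Esseen theorem completes the proof.
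\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{t1}}

Fix $l$ and write $T_k(v)=T_k(v;\theta_0)$. Apply Lemma \ref{kernel}(iii) to $\phi_k$ and $\phi_k'$. With probability tending to one, for all $0\le k\le\nu+1$ and all probes supported in $(0,1)$,
\begin{equation}\label{noise}
|\wh T_k(v)-T_k(v)|+h\,|\wh T_k'(v)-T_k'(v)|\le C\delta_k(\log n)^{1/2}.
\end{equation}
By \eqref{scales}, the right side is $o(1/\log n)$ for $k\le\nu+1$, and is $o(h)$ for $k\le\nu$. We work on this event.

\smallskip\noindent{\bf (1) Intervals and orders.} Suppose that $[v-5h,v-4h]\subset S_l$, and let $t$ be a point of this block. Taylor's formula and \eqref{kernels} give, for $0\le i\le\nu$,
\begin{equation}\label{derivative}
\wh T_{i+1}(v)=\beta_l^{(i)}(t)+O(h+h^{r-i})+o(1/\log n)=\beta_l^{(i)}(t)+o(1/\log n).
\end{equation}
By Condition \ref{slope}(iii), every block inside $S_l$ is active. On a block whose interior misses $S_l$, the true probes vanish, so the block is inactive. The runs therefore correspond to the intervals of $S_l$. Endpoints at $0$ or $1$ are found exactly, and $|\tilde b-b|\le h$ at each free endpoint.

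Let $b$ be a free right endpoint of order $k$. By \eqref{derivative} and Condition \ref{slope}(ii), $\wh T_{i+1}(\tilde b)=\beta_l^{(i)}(b)+o(1/\log n)$. Hence $\wh k=k$.

\smallskip\noindent{\bf (2) The zero of the probe.} Let $P$ be the one-sided Taylor polynomial of $\beta_l$ at $b$, of degree $\nu$. On $[b-8h,b+8h]$,
\[
|\beta_l(t)-P(t)1\{t\le b\}|\le Ch^r .
\]
For $|v-b|\le3h$, the $k$th probe of $P1\{\cdot\le b\}$ equals $\int_b^vP^{(k)}$ exactly. Indeed, for $k\ge1$ it equals $P^{(k-1)}(v)$, and $P^{(k-1)}(b)=0$. For $k=0$, split the integral over $(-\infty,b]$ at $v$. By \eqref{kernels}, the part over $(-\infty,v]$ is zero and the rest is $-\int_v^bP$.

The Taylor remainder contributes $O(h^{r+1-k})$ to the probe and $O(h^{r-k})$ to its derivative. Together with \eqref{noise}, this gives
\begin{equation}\label{crossing}
|T_k(b)|\le Ch^{r+1-k},\qquad \wh T_k(b)=o(h),\qquad
\sup_{|v-b|\le3h}|\wh T_k'(v)-\beta_l^{(k)}(b)|=o(1).
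\end{equation}
Since $|\beta_l^{(k)}(b)|\ge1/L$, the function $\wh T_k$ has exactly one zero in $[b-3h,b+3h]$. This zero is within $o(h)$ of $b$, so it is $\wh b$. By the mean value theorem,
\begin{equation}\label{root}
\wh b-b=-\wh T_k(b)\big/\{\beta_l^{(k)}(b)+o(1)\}.
\end{equation}
At the nonrandom point $b$, Lemma \ref{kernel}(ii)--(iii) gives $\wh T_k(b)-T_k(b)=O_p(n^{-1/2}h^{1/2-s-k})$, with no logarithmic factor. Hence $\wh b-b=O_p(\delta_k)$. Left endpoints are symmetric, and the number of endpoints is bounded. \qed

\subsection{Proof of Theorem \ref{t2}}

\noindent{\bf Proof of (i).} At a free endpoint $b$ of order $k$, Theorem \ref{t1} gives $\wh k=k$ and $|\wh b-b|<M_n^{1/2}\delta_k$ with probability tending to one. The point $b$ lies within $M_n^{1/2}\delta_k$ of the grid $M_n\delta_k(\mathbb Z+U)$ with probability at most $2M_n^{-1/2}$. Outside these exceptional events, $b$ and $\wh b$ are rounded to the same point. Thus $\Pr(\wh S=S^\circ)\to1$, and on this event Step 3 is the oracle's computation. The remaining claims follow from the definition of $S^\circ$.

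It now suffices to prove (ii)--(iv) for the oracle, conditionally on $U$.

\smallskip\noindent{\bf Proof of (ii) and (iii).} The functionals $\ell_{l,t}$ have the form in Lemma \ref{kernel}, with $\varphi_z=H(z,\cdot)$. These kernels are nonzero because they integrate to one, and after rescaling they are supported in $S_l^\circ$. Since $H$ reproduces polynomials,
\[
|\ell_{l,t}(\theta_0)-\beta_l(t)|\le Ch^r .
\]
Lemma \ref{kernel} gives (ii) and the order of $\sigma_l(t)$. The ratio of bias to standard deviation is $O\{(nh^{2r+2s+1})^{1/2}\}$, which tends to zero if $h=o(h_*)$. The points named in (iii) belong to $S_l^\circ$ for every $U$, so Lemma \ref{kernel}(iii) proves the normal limit.

\smallskip\noindent{\bf Proof of (iv).} We use two results from Chernozhukov et al.\ (2017, Proposition 2.1 and Lemma A.1). Consider $n$ independent copies of a centred vector in $\R^q$, $q\ge3$, whose coordinates have unit variance and bounded sub-Gaussian norm. Let $G$ be a centred Gaussian vector with the same covariance. First, the normalized sum and $G$ give probabilities to rectangles that differ by at most $C\{\log^7(qn)/n\}^{1/6}$. Second, for $y>0$,
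\begin{equation}\label{anti}
\sup_z\Pr\big(z<\max_i|G_i|\le z+y\big)\le Cy(\log q)^{1/2}.
\end{equation}

Put $\bar\ell_{l,t}=\ell_{l,t}/\{\sqrt n\,\sigma_l(t)\}$. Since $\sigma_{S^\circ}$ is a seminorm, Lemma \ref{kernel} shows that these functionals are bounded in $\|\cdot\|_*$. They are also Lipschitz in $t$, with constant $C/h$, on each interval of $S_l^\circ$.

Take a grid of mesh $n^{-2}$ in each interval. By Lemma \ref{linear} and the bias bound, the oracle's supremum statistic differs from
\[
\max_{\rm grid}\big|\sqrt n\,\PP_n\,\bar\ell_{l,t}^{\,T}J^{-1}x\,\psi(e)\big|
\]
by at most $C\{n^{-\epsilon/2}+(nh^{2r+2s+1})^{1/2}\}=o\{(\log n)^{-1/2}\}$, with overwhelming probability. The summands have unit variance and bounded sub-Gaussian norm, and their covariance is that of $\mathbb G$. The supremum of $|\mathbb G|$ differs from its maximum on the grid by at most $Cn^{-2}h^{-1}|\Xi|=O_p(n^{-1})$. The two quoted results, with $q=O(n^2)$, prove (iv). \qed

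\subsection{Proof of Theorem \ref{t3}}

(i) Given $U$, put $w_n=\ell^TJ^{-1}x$ for the space $V(S^\circ)$. It satisfies the equations \eqref{riesz} for all $\theta\in V(S^\circ)\subset\Theta(S)$. It is therefore the orthogonal projection of $w_\ell$ onto $\{\mu_\theta:\theta\in V(S^\circ)\}$ in the inner product weighted by $f(0\mid W)$.

For each square-integrable $g$ supported in $S_l$, $\Pi g\to g$ in $L^2$, uniformly in $U$. This is clear when $g$ is continuous on $S_l$, and follows in general by density. Conditions \ref{design}(ii) and \ref{density} then give $E(w_n-w_\ell)^2\to0$. By Lemma \ref{linear} and Theorem \ref{t2}(i),
\[
\sqrt n\,\ell(\wh\theta-\theta_0)=\sqrt n\,\PP_n\,w_\ell\,\psi(e)+o_p(1),
\]
and the central limit theorem applies. The functionals named in the theorem are bounded by Condition \ref{design}(iii).

(ii) Put $\sigma(v)=\sigma_{\rm full}\{T_k(v;\cdot)\}$. Lemma \ref{kernel} gives $\sigma(b)\asymp n^{-1/2}h^{1/2-s-k}$. By \eqref{crossing},
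\[
|T_k(b)|/\sigma(b)\le C(h/h_*)^{r+s+1/2}\to0 .
\]
Thus $\wh T_k(b)/\sigma(b)\overset d\to N(0,1)$. Lemma \ref{kernel}(i) and $\wh b-b=o_p(h)$ give $\sigma(\wh b)/\sigma(b)\to1$ in probability. Lemma \ref{linear} gives $\wh\sigma_{\rm full}(\ell)=\{1+O_p(n^{-1/8})\}\sigma_{\rm full}(\ell)$ simultaneously for all $\ell$. The result now follows from \eqref{crossing} and \eqref{root}. \qed

\subsection{Proof of Theorem \ref{t4}}

By Theorem \ref{t2}(i), we may use the oracle's band and condition on $U$. Work in an orthonormal basis, which does not affect the simulated law.

By Lemma \ref{linear}, replacing $\sigma_l$ by $\wh\sigma_l$ changes the supremum statistic by $O_p\{n^{-1/8}(\log n)^{1/2}\}$. The same lemma gives $\|\wh\Omega^{1/2}-\Omega^{1/2}\|_{\rm op}\le Cn^{-1/8}$ with overwhelming probability. Use the same $\Xi$ for the simulated process and for $\mathbb G$. Given the data, their difference is Gaussian with pointwise standard deviation at most $Cn^{-1/8}$. Its maximum over the grid in the proof of Theorem \ref{t2}(iv) is therefore $O_p\{n^{-1/8}(\log n)^{1/2}\}$, and the error from passing to the grid is again $O_p(n^{-1})$.

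Let $F_n$ be the distribution function of the maximum of $|\mathbb G|$ on the grid. It is continuous by \eqref{anti}. By \eqref{anti} and the proof of Theorem \ref{t2}(iv), the distribution function of the studentized statistic is uniformly within $o(1)$ of $F_n$. With probability tending to one, so is the simulated distribution function. Hence $\wh q$ lies between the $\{\vartheta-o(1)\}$- and $\{\vartheta+o(1)\}$-quantiles of $F_n$, and the coverage tends to $\vartheta$. \qed

\subsection{Proof of Theorem \ref{t5}}

With normal errors, the Kullback--Leibler divergence between the laws of the sample under $\theta$ and $\theta'$ is $n\|\theta-\theta'\|^2/2$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Fix $\zeta_0,\dots,\zeta_p\in C_c^\infty(-3,-2)$ with $\int\zeta_i(u)u^{j}du=1\{i=j\}$ for $0\le i,j\le p$. In (i) and (ii), take $p$ as small as allowed and set all coefficients other than $\beta_1$ to zero.

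\smallskip\noindent{\bf Proof of (i).} For a constant $M>0$, put $b=1/2$, $\omega=Mh_*$ and $\delta=\omega^{r+1-k}=o(\omega)$. With the convention $y_+^0=1\{y\ge0\}$, define
\begin{align*}
D(t)&=\chi\Big(\frac{t-b}{\omega}\Big)\big\{(b+\delta-t)_+^k-(b-t)_+^k\big\},\\
Q(t)&=\sum_{i=0}^p\zeta_i\Big(\frac{t-b}{\omega}\Big)\,\frac1\omega\int D(y)\Big(\frac{y-b}{\omega}\Big)^idy .
\end{align*}
Compare $\beta_1^{(0)}(t)=(b-t)_+^k$ with $\beta_1^{(1)}=\beta_1^{(0)}+D-Q$.

We have $\|D\|_1\le C\delta\omega^k=C\omega^{r+1}$, so the coefficients of $Q$ are $O(\omega^r)$. On $[0,b+\delta]$, the function $\beta_1^{(1)}$ equals $(b-t)^k+\omega^r\Psi_n\{(t-b)/\omega\}$. Here $\Psi_n$ is the sum of a bounded combination of the $\zeta_i$ and
\[
\chi(u)\,\omega^{k-r}\big\{(\omega^{r-k}-u)^k-(-u)^k\big\}.
\]
Each derivative of $\Psi_n$ is bounded uniformly in $n$. The perturbation therefore has a bounded H\"older constant, and its derivatives up to order $\nu$ tend to zero. Near $b+\delta$, we have $\beta_1^{(1)}(t)=(b+\delta-t)_+^k$. Both coefficients thus satisfy Condition \ref{slope}, with endpoints of order $k$ that are $\delta$ apart.

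The difference $D-Q$ has vanishing moments. By Lemma \ref{negative}(i) and Condition \ref{design}(ii), the divergence is at most $Cn\omega^{2r+2s+1}=CM^{2r+2s+1}$. For small $M$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $\delta/2$, with probability at least $1/4$, under one of the two laws. This is the first claim.

For any fixed $M$ the divergence remains bounded. For every event $\mathcal E$, it is at least $\Pr_1(\mathcal E)\log\{1/\Pr_0(\mathcal E)\}-\log2$. Hence $\Pr_0(\bar b>b)\to0$ implies $\Pr_1(\bar b>b)\to0$. Under the second law, the estimator then falls short by at least $M^{r+1-k}h_*^{r+1-k}$ with probability tending to one. As $M$ is arbitrary, the second claim follows.

\smallskip\noindent{\bf Proof of (ii).} Let $\omega=c_0(\log n/n)^{1/(2r+2s+1)}$, and take a nonzero $\zeta\in C_c^\infty(0,1)$ with vanishing moments. The coefficients
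\[
1+\omega^r\zeta(t/\omega-j),\qquad 0\le j<\lfloor1/\omega\rfloor,
\]
satisfy Condition \ref{slope} and are $\omega^r\|\zeta\|_\infty$ apart in sup norm. By Lemma \ref{negative}(i), their pairwise divergences are at most $Cc_0^{2r+2s+1}\log n$. For small $c_0$, this is less than $\frac12\log\lfloor1/\omega\rfloor$. Fano's inequality gives the claim.

\smallskip\noindent{\bf Proof of (iii).} Let $Z=1$. Let $X_1$ and $X_1'$ be independent centred stationary Gaussian processes, each giving $\int Xg$ the variance $\|g\|_{H^{-s}}^2$. Put $X_2=X_1+\gamma X_1'$ for a small constant $\gamma>0$. Then
\[
\|\theta\|^2=a^2+\|g_1+g_2\|_{H^{-s}}^2+\gamma^2\|g_2\|_{H^{-s}}^2,
\]
so Condition \ref{design} holds.

Put $\omega=(hh_*)^{1/2}$, $b_0=(1-\omega)/2$ and $b_1=b_0+\omega$. Let $\Psi(u)$ be $\chi(u)(1-u)_+^k$ minus the combination of the $\zeta_i$ that makes its moments vanish. Define
\[
\beta_2^{(0)}(t)=(b_0-t)_+^k,\qquad
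\beta_2^{(1)}(t)=\beta_2^{(0)}(t)+c_1\omega^k\Psi\{(t-b_0)/\omega\}.
\]
For small $c_1>0$, $\beta_2^{(j)}(t)\asymp(b_j-t)^k$ on its support $[0,b_j]$. Since $k\ge r$, Condition \ref{slope}(ii) holds. By Lemma \ref{negative}(i), the divergence is at most $Cn\omega^{2k+2s+1}$. This tends to zero because $k\ge r$ and $\omega=o(h_*)$.

We now compare the two oracle standard deviations $\sigma^{(0)}$ and $\sigma^{(1)}$ of $\ell=\ell_{1,1/2}$, using \eqref{dual}. The constants below do not depend on $\gamma$. Since $h=o(\omega)$, the kernel of $\ell$ is supported outside $A_2$ for $j=0$ and inside $A_2$ for $j=1$.

For $j=0$ and $\theta\in V(A)$, replacing $g_1$ by $g_1+g_2$ leaves $\ell(\theta)$ unchanged. Hence
\[
|\ell(\theta)|\le C\Lambda\|g_1+g_2\|_{H^{-s}}\le C\Lambda\|\theta\|,
\]
and $\sigma^{(0)}\le C\Lambda n^{-1/2}$.

For $j=1$, take $g_0$ as in \eqref{test} and $\theta=(0,\Pi_1g_0,-\Pi_2g_0)$, where $\Pi_l$ is the projection for $A_l$. Then $|\ell(\theta)|\ge c$ and $\|\theta\|\le\{C\gamma+o(1)\}/\Lambda$. Hence $\sigma^{(1)}\ge c\gamma^{-1}\Lambda n^{-1/2}$.

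Choose $\gamma$ so small that $\sigma^{(1)}\ge2\sigma^{(0)}$ for large $n$, and consider the event $|\bar\beta_1(1/2)-1|\le\sigma^{(0)}$. Let $\Phi$ be the standard normal distribution function. If both normal limits held, the probability of this event would tend to $2\Phi(1)-1$ for $j=0$, and would be at most $2\Phi(1/2)-1+o(1)$ for $j=1$. This is impossible, because the total variation distance between the two laws tends to zero. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} 213, 4--29.
\item Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. {\it Electron. J. Stat.} 13, 1523--1579.
\item Bickel, P. J. (1975). One-step Huber estimates in the linear model. {\it J. Amer. Statist. Assoc.} 70, 428--434.
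\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Cheng, M.-Y. and Raimondo, M. (2008). Kernel methods for optimal change-points estimation in derivatives. {\it J. Comput. Graph. Statist.} 17, 56--75.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} 45, 2309--2352.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. {\it Ann. Statist.} 42, 819--849.
\item Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. {\it J. Bus. Econom. Statist.} 39, 338--357.
\item Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\it Ann. Statist.} 34, 350--372.
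\item Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. {\it J. Comput. Graph. Statist.} 29, 620--628.
\item Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. {\it J. R. Stat. Soc. B} 78, 637--653.
\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. {\it Ann. Statist.} 35, 70--91.
\item He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. {\it J. Econometrics} 232, 367--388.
\item Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.
\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. {\it Proc. 54th ACM Symposium on Theory of Computing}.
\item James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. {\it Ann. Statist.} 37, 2083--2108.
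\item Kato, K. (2012). Estimation in functional linear quantile regression. {\it Ann. Statist.} 40, 3108--3136.
\item Kneip, A., Po\ss, D. and Sarda, P. (2016). Functional linear regression with points of impact. {\it Ann. Statist.} 44, 1--30.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} 46, 33--50.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. {\it Econometric Theory} 21, 21--59.
\item Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. {\it J. Comput. Graph. Statist.} 26, 306--318.
\item Liu, H., Hu, B., You, J. and Cao, J. (2025). Convolution-smoothing based locally sparse estimation for functional quantile regression. arXiv:2512.01341.
\item M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. {\it Ann. Statist.} 20, 737--761.
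\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Sang, P., Shang, Z. and Du, P. (2022). Statistical inference for functional linear quantile regression. arXiv:2202.11747.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. {\it Statist. Sinica} 23, 25--50.
\item Zhu, X., Li, Y., Ma, S. and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.
\end{list}}

\end{document}
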